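# Optimal trade-off between uplink, downlink and number of workers in bidirectional compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a server can minimize an average of $N$ local losses in dimension $d$ when, over the whole run, each worker sends $d/\omega_{\rm up}$ bits and receives $d/\omega_{\rm dwn}$ bits. The losses are polynomials of degree $k+1$ with a $\mu$-strongly convex average, and the server has $G$ distinct downlink channels. In high dimension, for budgets below a constant fraction of $d$, the minimax excess loss is

$$\min\Big\{1,\ \sqrt{\Theta},\ \frac{\Theta}{\mu}\Big\},\qquad \Theta=\omega_{\rm dwn}^{\,k}\Big(\frac1G+\frac{\omega_{\rm up}}{N}\Big),$$

up to constants that depend only on $k$. The lower bound covers all interactive protocols, so the two compression ratios must multiply. The upper bound is attained by a new algorithm, Polar-MCM, which needs no similarity between workers. It follows that with many workers the optimal communication time decays as $N^{-1/(k+1)}$, for convex and non-convex losses alike.

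## 1 Introduction

A server and $N$ workers want to solve

$$\min_{w\in\mathbb B}F(w),\qquad F=\frac1N\sum_{i=1}^NF_i,$$

where $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$ and only worker $i$ knows $F_i$. On the uplink, independent compression errors average out, so more workers allow shorter messages [1, 2]. The effect of more workers on the downlink is less well understood.

Philippenko and Dieuleveut [3] proposed to keep an exact model on the server while the workers hold perturbed copies. In their algorithm MCM all workers share one copy. In Rand-MCM-G, each of $G$ groups receives an independent copy. For quadratics, their Theorem 5 measures the effect of the downlink through the factor

$$\omega_{\rm dwn}\Big(\frac1G+\frac{\omega_{\rm up}}N\Big),\tag{1}$$

where the $\omega$'s are the variances of the compressors. They leave open the gain from randomization beyond quadratics, and the best division of a budget between the two directions.

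Later broadcast methods improved the rates [4, 5, 6], but their downlink cost does not vanish as $N$ grows. The best guarantees with worker-dependent messages are those of M3 [7] and of Inkheart SGD and M4 [8]. They contain a term of order $N^{-1/3}$, plus a term that does not decrease with $N$. The second term vanishes only for quadratics with a common Hessian.

On the negative side, Tyurin [9] shows that zero-respecting methods with random sparsification cannot scale on general smooth non-convex problems. Other lower bounds concern worst-case compressors [10], the total number of bits [11, 12], or the uplink alone [13, 14]. To our knowledge, none of them shows whether a product such as (1) is necessary.

We settle this question for polynomial losses, when a link carries fewer bits in total than the model has parameters. At a fixed accuracy, this is the regime that optimal methods enter as $N$ grows. Polynomial losses include least squares, phase retrieval, matrix and tensor factorization, and deep linear networks.

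**Contributions.**

1. We prove a lower bound for arbitrary interactive protocols with unlimited local computation. With the $\omega$'s read as compression ratios of the whole run, both terms of (1) are necessary for quadratics. For degree $k+1$, $\omega_{\rm dwn}$ is raised to the power $k$.
2. We propose Polar-MCM, which matches this bound with no logarithmic loss. Its entire run costs, up to a constant, what a single gradient estimate of variance $\Theta$ costs.
3. We deduce that the optimal communication time scales as $N^{-1/(k+1)}$. For quadratics this is $N^{-1/2}$, with arbitrary local Hessians.

Section 2 defines the protocols and the algorithm. Section 3 gives the minimax rate, and Section 4 its consequences. Proofs are in the supplementary material.

**Table 1.** Communication time as $N$ grows, at fixed accuracy and for large $d$. The oracles differ: [8, 9] use noisy gradients.

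| Result | Losses | Dependence on $N$ |
|---|---|---|
| Broadcast methods [3–6] | smooth, convex | does not vanish |
| M3, M4, Inkheart SGD [7, 8] | quadratic, common Hessian | $N^{-1/3}$ |
| The same methods | other smooth losses | does not vanish |
| **Upper bound (this paper)** | degree $k+1$, no similarity | $N^{-1/(k+1)}$ |
| **Lower bound, all protocols (this paper)** | degree $k+1$, strongly convex | $N^{-1/(k+1)}$ |

## 2 Problem statement

Fix an integer $k\ge1$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $k$.

**Assumption 1 (Polynomial losses).** For every $i$, $\nabla F_i(w)=\sum_{j=0}^kT_{i,j}[w,\dots,w]$, where $T_{i,j}$ is a symmetric $j$-linear map with values in $\mathbb R^d$ and operator norm at most $1$.

### 2.1 Bidirectional compression framework

We constrain bits, and do not prescribe compression operators.

**Definition 1 (Protocol).** The $N\ge2$ workers form $G$ groups of size $N/G$. Each group hears one downlink channel. Each worker has an uplink channel, heard only by the server. All parties share a random seed, and computation is free.

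At each step, the server writes a bit on a downlink channel, reads a bit from a worker, or stops and outputs $\widehat w\in\mathbb B$. It decides from the seed and the bits read so far. The bits written by a worker depend on its loss, the seed and the bits it has read.

Messages are self-delimiting: whether a worker next reads or writes is determined by the seed and the bits it has already read and written. Silence therefore carries no information.

In every run, each uplink channel carries at most $b_{\rm up}$ bits and each downlink channel at most $b_{\rm dwn}$ bits.

The case $G=1$ is a broadcast, as in MCM. The case $G=N$ is that of Rand-MCM. We set

$$\omega_{\rm up}=\frac d{b_{\rm up}},\qquad\omega_{\rm dwn}=\frac d{b_{\rm dwn}},\qquad\Theta=\omega_{\rm dwn}^k\Big(\frac1G+\frac{\omega_{\rm up}}N\Big).$$

Our algorithm uses an $m$-bit operator adapted from the one-bit mechanism of [15]. Suppose both ends know that $\|z\|\le\varrho$. They draw standard Gaussian vectors $\xi_1,\dots,\xi_m$ from the seed. The sender draws independent signs $\sigma_r$ with mean $\|z\|/\varrho$ and transmits the bits $\epsilon_r=\sigma_r\operatorname{sign}\langle\xi_r,z\rangle$, with $\operatorname{sign}0=1$. The receiver forms

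$$\mathcal C_{m,\varrho}(z)=\frac{\varrho}{m}\sqrt{\frac\pi2}\sum_{r=1}^m\epsilon_r\xi_r .$$

Every call uses fresh randomness.

### 2.2 The polarization mechanism, Polar-MCM

Two difficulties must be handled. A nonlinear gradient evaluated at a noisy model is biased. Moreover, a budget divided over $K$ rounds makes each message $K$ times noisier.

Against the first, each group holds $k$ separately compressed models and puts a different one in each slot of $T_{i,j}$. Against the second, the query points are averages of an auxiliary sequence $z_t$. The server compresses $z_t$, so that a constant fraction of all past downlink bits contributes to each local model.

Let $\mu\ge0$ be the strong convexity constant of $F$, and define

$$K=\Big\lfloor\frac{\sqrt N}k\Big\rfloor,\quad m_{\rm up}=\Big\lfloor\frac{b_{\rm up}}K\Big\rfloor,\quad m_{\rm dwn}=\Big\lfloor\frac{b_{\rm dwn}}{kK}\Big\rfloor,\quad\lambda=\max\{\mu,\sqrt\Theta\},$$

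$$\Lambda_t=t^{k+2},\quad a_t=\Lambda_t-\Lambda_{t-1},\quad\alpha_t=\frac{a_t}{\Lambda_t},\quad\gamma_t=\frac\lambda2\Lambda_{t-1}+\ell t^k,\quad\ell=2k^2(k+2)^2 .$$

If $K=0$ or $\Theta>1$, the server outputs $0$. Otherwise all sequences start at $0$, the three steps below are run for $t=1,\dots,K$, and the output is $w_K$.

**Uplink communication.** Worker $i$ of group $g$ computes

$$\widehat y_t^{\,g,l}=(1-\alpha_t)H_{t-1}^{g,l}+\alpha_t\widehat z_{t-1}^{\,g,l}\quad(1\le l\le k),\qquad\Delta_t^i=\sum_{j=0}^kT_{i,j}\big[\widehat y_t^{\,g,1},\dots,\widehat y_t^{\,g,j}\big].$$

It sends $\widehat\Delta_t^i=\mathcal C_{m_{\rm up},\varrho_t^g}(\Delta_t^i)$. The radius $\varrho_t^g=\sum_{j=0}^k\prod_{l\le j}\|\widehat y_t^{\,g,l}\|$ is known to the server.

**Central update.** The server sets $y_t=(1-\alpha_t)w_{t-1}+\alpha_tz_{t-1}$ and $\nabla_t=\frac1N\sum_i\widehat\Delta_t^i-\mu y_t$. Then

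$$z_t=\arg\min_{z\in\mathbb B}\Big\{a_t\Big(\langle\nabla_t,z\rangle+\frac\lambda2\|z\|^2\Big)+\frac{\gamma_t}2\|z-z_{t-1}\|^2\Big\},\qquad w_t=(1-\alpha_t)w_{t-1}+\alpha_tz_t .$$

**Downlink communication.** For every group $g$ and every $l\le k$,

$$\widehat z_t^{\,g,l}=\mathcal C_{m_{\rm dwn},1}(z_t),\qquad H_t^{g,l}=(1-\alpha_t)H_{t-1}^{g,l}+\alpha_t\widehat z_t^{\,g,l}.$$

**Remark 1 (Gradients suffice).** For $k=1$, $\Delta_t^i=\nabla F_i(\widehat y_t^{\,g,1})$. In general, $j!\,T_{i,j}[x_1,\dots,x_j]$ is the coefficient of $s_1\cdots s_j$ in $\nabla F_i(\sum_ls_lx_l)$. Interpolation recovers it from a number of gradients that depends only on $k$.

**Remark 2 (Related techniques).** The preserved model, the downlink memory and the groups come from [3]. ZipML [16] uses independent quantizations of the data to debias polynomials. The central update is a standard accelerated scheme [17, 18], whose tolerance to bounded gradient errors was observed in [19]. Querying at running averages is exploited in [20]. An auxiliary sequence is compressed in 2Direction [5], and MARINA-P [7] accumulates worker-dependent messages.

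## 3 Assumptions and theoretical analysis

**Assumption 2 (Convexity).** $F$ is $\mu$-strongly convex on $\mathbb B$, with $0\le\mu\le1/8$.

**Notations.** Let $w_*$ minimize $F$ on $\mathbb B$, let $F_*=F(w_*)$, and let $\mathcal R(\Theta)=\min\{1,\sqrt\Theta,\Theta/\mu\}$, with $\Theta/0=\infty$.

**Theorem 1 (Convergence of Polar-MCM).** *Under Assumptions 1 and 2, if $\sqrt N\le b_{\rm up},b_{\rm dwn}\le d$, then Polar-MCM respects both budgets and its output satisfies*

$$\mathbb E[F(\widehat w)-F_*]\lesssim\mathcal R(\Theta).$$

**Theorem 2 (Lower bound for all protocols).** *There is $c_0=c_0(k)>0$ with the following property. Suppose that*

$$\sqrt N\le b_{\rm up},b_{\rm dwn}\le c_0d\qquad\text{and}\qquad\frac NG\le\omega_{\rm up}\max\Big\{1,\frac d{\omega_{\rm dwn}^{k+1}}\Big\}.\tag{2}$$

*Then for every protocol there are losses satisfying Assumptions 1 and 2 on which*

$$\mathbb E[F(\widehat w)-F_*]\gtrsim\mathcal R(\Theta).$$

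*For $\mu=1/8$, every local loss can also be taken $1/8$-strongly convex on $\mathbb B$.*

The minimax excess loss is thus $\asymp\mathcal R(\Theta)$. The second condition in (2) always holds when $G=N$. For fixed $N$, $G$ and ratios $\omega\ge1/c_0$, both conditions hold once $d$ is large. Some restriction on the dimension is necessary, since very many workers could upload the coefficients of $F$ with no downlink at all.

**The two directions multiply.** For $G=N$ we have $\Theta\asymp\omega_{\rm up}\omega_{\rm dwn}^k/N$. Dividing the uplink budget by a large factor $s$ requires of order $s$ times more workers. Dividing the downlink budget by $s$ requires of order $s^k$ times more. This is compatible with [3], where the downlink becomes negligible after the workers have received many times $d$ bits.

**Randomization is necessary.** For $G=1$ we have $\Theta\ge1$. Under (2), every broadcast protocol therefore has constant error, even on well-conditioned quadratics. On the other hand, $G\ge N/\omega_{\rm up}$ groups already achieve the rate of $G=N$.

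**Control of the variance of the local models.** The downlink and uplink errors of Polar-MCM are

$$\beta_t=\frac1N\sum_i\Delta_t^i-\nabla F(y_t),\qquad\eta_t=\frac1N\sum_i(\widehat\Delta_t^i-\Delta_t^i).$$

The error $\eta_t$ is conditionally centered. The error $\beta_t$ is not, because the memories keep old noise that has already influenced $y_t$. The next result shows that it still averages over the groups.

**Theorem 3.** *In the setting of Theorem 1, with $\omega_t=\omega_{\rm dwn}K/t$,*

$$\mathbb E\|\beta_t\|^2\lesssim\frac{\omega_t^k}G,\qquad\mathbb E\|\eta_t\|^2\lesssim\frac{K\omega_{\rm up}\,\omega_t^k}N\qquad(1\le t\le K).$$

**Proofs.** Theorems 1 and 3 are proved in Appendix B, and Theorem 2 in Appendix C.

In the lower bound, half of the workers hold a vector $u$. The others hold random tensors $A$, each of which is individually independent of $u$. The contractions $A[u,\dots,u]$ share a weak signal, which determines the minimizer. A worker's reply carries about $b_{\rm up}$ units of information on its tensor. With $b_{\rm dwn}$ bits of guidance, it can direct only a fraction $\omega_{\rm dwn}^{-k}$ of this information to the relevant contraction.

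The first estimate follows the Fisher information method of [14] and the rectangle structure of protocols, as in [13]. The second uses hypercontractivity, in the spirit of [21]. The planted model is a variant of the spiked tensor model [22].

## 4 Extension to communication time and non-convex losses

### 4.1 Communication and convergence trade-offs

As in [8, 9], let the links operate in parallel. One bit takes $\tau_{\rm up}$ seconds upward and $\tau_{\rm dwn}$ seconds downward.

**Corollary 1.** *There are constants $\varepsilon_0,C>0$, depending only on $k$, such that the following holds. Let $G=N$, $\varepsilon\le\varepsilon_0$, and*

$$T_*=d\left(\frac{\tau_{\rm up}\,\tau_{\rm dwn}^k}{N\,\varepsilon\max\{\varepsilon,\mu\}}\right)^{1/(k+1)} .$$

*If $T_*/\tau_{\rm up}$ and $T_*/\tau_{\rm dwn}$ lie in $[C\sqrt N,d/C]$, then the least communication time that guarantees expected excess loss $\varepsilon$ under Assumptions 1 and 2 is $\asymp T_*$.*

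*Proof.* In time $sT_*$, a link carries at most $\lfloor sT_*/\tau_{\rm up}\rfloor$ bits upward and $\lfloor sT_*/\tau_{\rm dwn}\rfloor$ bits downward. Polar-MCM with these budgets takes time at most $2sT_*$. They give $\Theta\asymp s^{-(k+1)}\varepsilon\max\{\varepsilon,\mu\}$, and $\mathcal R(\varepsilon\max\{\varepsilon,\mu\})=\varepsilon$. Apply Theorem 1 with a large constant $s$, and Theorem 2 with a small one. ∎

For fixed $\varepsilon$ and equal speeds, the range condition holds whenever $N$ is large and $d\ge CN$. For quadratics, the time is proportional to $d(\tau_{\rm up}\tau_{\rm dwn}/N)^{1/2}$. The corresponding term for Inkheart SGD [8] is $d(\tau_{\rm up}\tau_{\rm dwn}^2/N)^{1/3}$.

**Remark 3 (Protecting the central model).** It is suggested in [3] that degraded local models could keep participants from obtaining the central one. The budgets above guarantee this against small coalitions. Suppose that $w_*$ is uniform on $\{\pm R/\sqrt d\}^d$ and independent of the losses of $q$ colluding workers. They receive at most $qb_{\rm dwn}$ bits. By Lemma 3 below, any estimate of $w_*$ that they form has mean squared error at least $R^2(1-2q/\omega_{\rm dwn})$.

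### 4.2 Theoretical results without convexity

We measure stationarity by $\operatorname{Gap}(w)=\max_{w'\in\mathbb B}\langle\nabla F(w),w-w'\rangle$.

**Theorem 4.** *Under Assumption 1 alone, if $\sqrt N\le b_{\rm up},b_{\rm dwn}\le d$, there is a protocol with $\mathbb E\operatorname{Gap}(\widehat w)\lesssim\Theta^{1/(2k+4)}$.*

For convex $F$ the gap bounds the excess loss, so Theorem 2 also applies to it. Hence, at any fixed small accuracy, the optimal time with many workers is again proportional to $d(\tau_{\rm up}\tau_{\rm dwn}^k/N)^{1/(k+1)}$. We do not claim that the dependence on the accuracy is optimal here.

## 5 Conclusion

For polynomial losses and budgets below the model size, the single quantity $\Theta$ determines what bidirectional compression can achieve. The product of the two compression ratios cannot be removed by any protocol, and worker-dependent models are necessary.

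Three cases are not settled. We do not treat total budgets above $d$. For small $\mu$, our hard instances have a convex average but non-convex local losses, and convex local losses might allow a better dependence on the accuracy. Finally, the non-convex rate is sharp in $N$ and in the budgets only at fixed accuracy.

# Supplementary material

## A Technical results

For a real random variable $W$, write $\|W\|_{L^q}=(\mathbb E|W|^q)^{1/q}$. Comparison with an exponential variable gives, for $A\ge0$ and integers $q\ge1$,

$$\mathbb P(W>A+x)\le e^{-x}\ \text{ for all }x\ge0\quad\Longrightarrow\quad\|W_+\|_{L^q}\le A+q.\tag{S1}$$

We also use Bonami's inequality [23, Theorem 9.21]. If $f$ is a polynomial of degree at most $k$ in independent uniform signs and $q\ge2$, then

$$\|f\|_{L^q}\le(q-1)^{k/2}\|f\|_{L^2}.\tag{S2}$$

**Lemma 1 (Compression).** *Let $\|z\|\le\varrho$ and $\zeta=\mathcal C_{m,\varrho}(z)-z$. Then $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le2\varrho^2d/m$. For an absolute constant $C_0$ and every $h\in\mathbb R^d$,*

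$$\mathbb Ee^{\langle h,\zeta\rangle}\le\exp\big(C_0\varrho^2\|h\|^2/(2m)\big).$$

*Proof.* For $z\ne0$, $\mathbb E[\operatorname{sign}\langle\xi,z\rangle\,\xi]=\sqrt{2/\pi}\,z/\|z\|$. For $z=0$, the signs $\sigma_r$ are centered. This proves unbiasedness. The $m$ summands are independent and $\mathbb E\|\epsilon_r\xi_r\|^2=d$, which gives the variance. For a unit vector $e$, $|\langle e,\epsilon_r\xi_r\rangle|$ is the absolute value of a standard Gaussian. Each centered summand is therefore sub-Gaussian with an absolute constant. ∎

**Lemma 2 (Nets).** *There is a set of at most $(4q+1)^{qd}$ $q$-tuples of unit vectors of $\mathbb R^d$ on which the maximum of any real $q$-linear form is at least half its operator norm.*

*Proof.* Take all $q$-tuples from a $1/(2q)$-net of the sphere with at most $(4q+1)^d$ points. Replace the arguments of a maximizing tuple one at a time by nearby net points. Each replacement loses at most $1/(2q)$ times the norm. ∎

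**Lemma 3 (Conditional means).** *If $\mathbb Ee^{\langle h,Z\rangle}\le e^{\|h\|^2/2}$ for all $h$, then every event $E$ of positive probability satisfies $\|\mathbb E[Z\mid E]\|^2\le2\ln(1/\mathbb P(E))$.*

*Proof.* With $h=\mathbb E[Z\mid E]$, Jensen's inequality gives $e^{\|h\|^2}\le\mathbb E[e^{\langle h,Z\rangle}\mid E]\le e^{\|h\|^2/2}/\mathbb P(E)$. ∎

Finally, Assumption 1 implies $\|\nabla F\|\le k+1$ and $\|\nabla^2F\|\le L:=k^2$ on $\mathbb B$.

## B Proofs for Polar-MCM

We always have $\Theta\ge1/N$. If $K=0$ or $\Theta>1$, then $\mathcal R(\Theta)\gtrsim1$, while the output $0$ has error at most $k+1$.

Assume from now on that $K\ge1$ and $\Theta\le1$, so that $\lambda\le1$. Both message lengths are at least $1$, with $m_{\rm up}\asymp b_{\rm up}/K$ and $m_{\rm dwn}\asymp b_{\rm dwn}/K$. The budgets are respected by construction.

### B.1 Control of the variance of the local models (Theorem 3)

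Fix $t$. For $t=1$ the local models are exact. For $t\ge2$, unrolling the recursions gives

$$y_t=\frac1{\Lambda_t}\Big(\sum_{s<t}a_sz_s+a_tz_{t-1}\Big)=:\sum_{s<t}c_sz_s,\qquad\xi^{g,l}:=\widehat y_t^{\,g,l}-y_t=\sum_{s<t}c_s(\widehat z_s^{\,g,l}-z_s).$$

The weights $c_s$ are deterministic and nonnegative, sum to $1$, and are at most $2(k+2)/t$. Put $\nu^2=C_0\sum_sc_s^2/m_{\rm dwn}$. Then $d\nu^2\lesssim\omega_t$, and $\omega_t\ge1$.

**Size of the perturbations.** Reveal the downlink compressions one at a time, in the order of execution. By Lemma 1, the partial sums of each $\xi^{g,l}$ form a martingale with conditionally sub-Gaussian increments and total variance proxy $\nu^2$.

Let $\Xi_g$ be the largest norm of any of these partial sums in group $g$. Apply the maximal inequality for exponential supermartingales in each direction of the net of Lemma 2, with $q=1$. This gives

$$\mathbb P\big(\Xi_g^2>8\nu^2(\ln(k5^d)+x)\big)\le e^{-x}.$$

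By (S1),

$$\|\Xi_g^2\|_{L^q}\lesssim\omega_t\qquad(q\le2k).\tag{S3}$$

**Uplink error.** We have $\|\Delta_t^i\|\le\varrho_t^g\le(k+1)(1+\Xi_g)^k$. The uplink compressions are conditionally independent and unbiased. Lemma 1 and (S3) give

$$\mathbb E\|\eta_t\|^2\lesssim\frac{d\,\omega_t^k}{Nm_{\rm up}}\lesssim\frac{K\omega_{\rm up}\omega_t^k}N .$$

**Downlink error.** Let $\bar T_{g,j}$ be the average of $T_{i,j}$ over group $g$. Multilinearity and symmetry give

$$\beta_t=\sum_{j=1}^k\ \sum_{\emptyset\ne S\subseteq\{1,\dots,j\}}\ \frac1G\sum_g\bar T_{g,j}\big[(\xi^{g,l})_{l\in S},y_t,\dots,y_t\big].$$

Since $y_t$ depends on the noise, we bound each term uniformly over this point. Fix $j$ and $S$, and consider the real multilinear form

$$X(e,x_1,\dots,x_{j-|S|})=\frac1G\sum_g\big\langle e,\bar T_{g,j}[(\xi^{g,l})_{l\in S},x_1,\dots,x_{j-|S|}]\big\rangle .$$

As $\|y_t\|\le1$, it suffices to bound the operator norm of $X$.

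Fix deterministic unit arguments, and replace each $\xi^{g,l}$ by its running partial sum. Each compression changes at most one slot in one summand. It therefore changes $X$ by $\langle h,\zeta\rangle$, where $\zeta$ is the new increment and $h$ is known before $\zeta$ is drawn. For a compression sent to group $g$, $\|h\|\le\Xi_g^{|S|-1}/G$. The accumulated variance proxy is thus at most

$$V=\frac{k\nu^2}{G^2}\sum_g\Xi_g^{2|S|-2}.$$

The exponential supermartingale gives $\mathbb E\exp(\theta X-\theta^2V/2)\le1$ for every $\theta>0$.

The variable $V$ does not depend on the arguments of $X$. Let $X^*\ge0$ be the maximum of $X$ over the net of Lemma 2, whose cardinality has logarithm $\lesssim d$. Markov's inequality, a union bound and (S1) give $\|(\theta X^*-\theta^2V/2)_+\|_{L^2}\lesssim d$. Hence

$$\|X^*\|_{L^2}\lesssim\theta\|V\|_{L^2}+d/\theta .$$

Optimizing over $\theta$ and using (S3),

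$$\mathbb E(X^*)^2\lesssim d\,\|V\|_{L^2}\lesssim\omega_t^{|S|}/G\le\omega_t^k/G .$$

The norm of $X$ is at most $2X^*$, and the number of pairs $(j,S)$ depends only on $k$. ∎

### B.2 Convergence (Theorem 1)

Let $f=F-\frac\mu2\|\cdot\|^2$, $\psi=\frac\lambda2\|\cdot\|^2$ and $\Phi=f+\psi$. On $\mathbb B$, $f$ is convex and $L$-smooth. Also $\nabla_t=\nabla f(y_t)+\beta_t+\eta_t$. Put

$$D_t=\Lambda_t(\Phi(w_t)-\Phi(w_*)),\qquad r_t=\|z_t-w_*\|,\qquad s_t=\|z_t-z_{t-1}\|.$$

We have $w_t-y_t=\alpha_t(z_t-z_{t-1})$. Smoothness of $f$ at $y_t$, followed by convexity of $f$ and $\psi$, gives

$$D_t\le D_{t-1}+a_t\big[\langle\nabla f(y_t),z_t-w_*\rangle+\psi(z_t)-\psi(w_*)\big]+\frac{La_t^2}{2\Lambda_t}s_t^2 .$$

Since $a_t\le(k+2)t^{k+1}$, the last coefficient is at most $\gamma_t/4$.

The function minimized by $z_t$ is $(\gamma_t+\lambda a_t)$-strongly convex, so

$$a_t\big[\langle\nabla_t,z_t-w_*\rangle+\psi(z_t)-\psi(w_*)\big]\le\frac{\gamma_t}2(r_{t-1}^2-s_t^2)-\frac{\gamma_t+\lambda a_t}2r_t^2 .$$

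Young's inequality bounds the two error terms:

$$-a_t\langle\beta_t,z_t-w_*\rangle\le\frac{a_t}\lambda\|\beta_t\|^2+\frac{\lambda a_t}4r_t^2,$$

$$-a_t\langle\eta_t,z_t-w_*\rangle\le-a_t\langle\eta_t,z_{t-1}-w_*\rangle+\frac{a_t^2}{\gamma_t}\|\eta_t\|^2+\frac{\gamma_t}4s_t^2 .$$

The remaining inner product has mean zero. Adding these inequalities,

$$\mathbb ED_t\le\mathbb E\Big[D_{t-1}+\frac{\gamma_t}2r_{t-1}^2-\frac12\Big(\gamma_t+\frac{\lambda a_t}2\Big)r_t^2+\frac{a_t}\lambda\|\beta_t\|^2+\frac{a_t^2}{\gamma_t}\|\eta_t\|^2\Big].$$

We have $\gamma_1=\ell$, $\gamma_{t+1}-\gamma_t-\lambda a_t/2=\ell((t+1)^k-t^k)$ and $r_t\le2$. The distance terms therefore sum to at most $2\ell K^k$.

Moreover $\gamma_t\gtrsim\lambda\Lambda_t$, so $a_t^2/\gamma_t\lesssim t^k/\lambda$. By Theorem 3,

$$\mathbb ED_K\lesssim K^k+\frac{\omega_{\rm dwn}^k}\lambda\sum_{t=1}^K\Big(\frac Kt\Big)^k\Big(\frac{t^{k+1}}G+\frac{t^kK\omega_{\rm up}}N\Big)\le K^k+K^{k+2}\frac\Theta\lambda .$$

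Divide by $\Lambda_K=K^{k+2}$ and use $K^{-2}\lesssim1/N\le\Theta/\lambda$. This gives $\mathbb E[\Phi(w_K)-\Phi(w_*)]\lesssim\Theta/\lambda$.

On $\mathbb B$, $0\le\Phi-F\le(\lambda-\mu)/2\le\Theta/\lambda$. Since $\Theta/\lambda=\mathcal R(\Theta)$, the theorem follows. ∎

## C Proof of the lower bound (Theorem 2)

Notation in this appendix is independent of Appendix B. The constant $c_0$ is chosen last. By (2), $d\ge\sqrt N/c_0$, so a small $c_0$ forces $d$ to be large.

### C.1 The hard losses

Let $n=\lfloor d/2\rfloor\ge k^2$ and write $w=(x,y)\in\mathbb R^n\times\mathbb R^n$. If $d$ is odd, the last coordinate enters every loss through $w_d^2/8$ and plays no further role.

**Tensors.** Let $D=\binom nk$. Define $J:(\mathbb R^n)^{\otimes k}\to\mathbb R^D$ as follows. Its row indexed by a $k$-subset $S$ is $(k!)^{-1/2}\sum e_{j_1}\otimes\dots\otimes e_{j_k}$, summed over the orderings of $S$. These rows are orthonormal.

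Put $\kappa=(4n)^{k/2}/\sqrt{k!D}$. Since $n\ge k^2$, we have $\kappa\le2^{k+1}$. A matrix $Y\in\mathbb R^{n\times D}$ defines the symmetric $k$-linear map

$$Y[x_1,\dots,x_k]=\kappa\,YJ(x_1\otimes\dots\otimes x_k).$$

We denote the operator norm of this map by $\|Y\|_*$. Its Hilbert–Schmidt norm is $\kappa\|Y\|_F$.

If $Z$ is a standard Gaussian matrix, Lemma 2 and a union bound give

$$\mathbb P\big(\|Z\|_*^2>8\kappa^2(n(k+1)\ln(4k+5)+r)\big)\le e^{-r}\qquad(r\ge0).$$

Hence, for some $\Gamma_0=\Gamma_0(k)\ge1$,

$$\mathbb P(\|Z\|_*>\Gamma_0\sqrt n)\le e^{-n},\qquad\mathbb E\|Z\|_*^4\lesssim n^2.\tag{S4}$$

**Planted model.** Draw $u$ uniformly from $\{\pm1/(2\sqrt n)\}^n$ and put $\phi=\kappa Ju^{\otimes k}$. Then

$$\phi_S=D^{-1/2}\prod_{j\in S}\operatorname{sign}u_j,\qquad\|\phi\|=1,\qquad Y[u,\dots,u]=Y\phi .$$

Independently draw a standard Gaussian vector $v\in\mathbb R^n$, and standard Gaussian matrices $W_g,Z_g$ for each group. For a parameter $\delta\in(0,1]$, set

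$$B_g=v\phi^\top+W_g(I-\phi\phi^\top),\qquad A_g=\delta B_g+Z_g .$$

Given $u$, each $B_g$ is a standard Gaussian matrix. Consequently,

$$\text{for each fixed }g,\text{ the pair }(B_g,Z_g)\text{ is independent of }u.\tag{S5}$$

The groups nevertheless share a signal, since $A_g\phi=\delta v+Z_g\phi$.

**Losses.** Let $\Gamma=2k(k+1)\Gamma_0$, $a=1/(128\Gamma^2)$ and $\lambda=\max\{2\mu,\delta/4\}\le1/4$. Define

$$Q(w)=\frac18\|x\|^2+\frac\lambda2\|y\|^2,\qquad P_A(w)=\frac1{\sqrt n}\langle y,A[x,\dots,x]\rangle .$$

The first $N_1=\lfloor N/2\rfloor$ workers hold $Q-\frac N{4N_1}\langle u,x\rangle$. We call the other $N_2=N-N_1$ workers *tensor workers*. Those of group $g$ hold $Q-\frac N{N_2}aP_{A_g}$.

Let $p_g$ be the fraction of the tensor workers that lie in group $g$, and let $\bar A=\sum_gp_gA_g$. Then

$$F=Q-\tfrac14\langle u,x\rangle-aP_{\bar A}.$$

We will choose $\delta$ so that

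$$\sum_gp_g^2\le\delta^2.\tag{S6}$$

Since $p_g\le2/G$, this holds if $\delta=1$ or if $\delta^2\ge2/G$.

**Validity.** Let $\mathcal E$ be the event that $\|B_g\|_*,\|Z_g\|_*\le\Gamma_0\sqrt n$ for all $g$, and that $\|\sum_gp_gZ_g\|_*\le\delta\Gamma_0\sqrt n$. By (S4) and (S6), $\mathbb P(\mathcal E^c)\le(2N+1)e^{-n}$. This is arbitrarily small when $c_0$ is small.

The polynomial $P_A$ is the diagonal of a $(k+1)$-linear form of norm $\|A\|_*/\sqrt n$. On $\mathcal E$, the $k$-linear map defining $\nabla P_{A_g}$ therefore has norm at most $\Gamma$. Moreover, on $\mathbb B$,

$$\|\nabla^2P_{A_g}\|\le\Gamma,\qquad\|\nabla P_{\bar A}\|\le\Gamma\delta,\qquad\|\nabla^2P_{\bar A}\|\le\Gamma\delta .$$

As $N/N_1\le3$ and $N/N_2\le2$, Assumption 1 holds on $\mathcal E$. As $\delta\le4\lambda$, we have $\nabla^2F\succeq(\lambda-a\Gamma\delta)I\succeq\frac\lambda2I$, so Assumption 2 holds too. If $\mu=1/8$, every local Hessian is at least $(\frac14-2a\Gamma)I\succeq\frac18I$.

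### C.2 A good solution reveals the signal

Put $h=a\delta/\lambda$. Suppose that a protocol has expected error at most

$$\varepsilon_\delta:=2^{-10}\lambda h^2\asymp\min\{\delta,\delta^2/\mu\}$$

on all valid losses. Extend it arbitrarily, within its budgets, to invalid losses. By averaging, fix the seed so that $\mathbb E[(F(\widehat w)-F_*)\mathbf 1_{\mathcal E}]\le\varepsilon_\delta$. The protocol is now deterministic.

**Lemma 4.** *There is a function $\widehat s$ of the output such that $\mathbb E\|\widehat s\|^2\le4$ and $\mathbb E\langle\widehat s,v\rangle\ge\frac34\sqrt n$.*

*Proof.* Let

$$s=\frac{\bar A\phi}{\delta\sqrt n}=\frac1{\sqrt n}\Big(v+\frac1\delta\sum_gp_gZ_g\phi\Big).$$

By (S6), $s$ is a centered Gaussian vector with covariance at most $2I/n$. Also $\mathbb E\langle s,v\rangle=\sqrt n$.

Work on $\mathcal E$. Then $\|s\|\le\Gamma$ and $h\le4a$, so $w^\circ=(u,hs)$ lies in $\mathbb B$. At this point, $\nabla_yF=0$ and $\nabla_xF=-a\nabla_xP_{\bar A}$. Since $\nabla_xP_{\bar A}(u,0)=0$, the Hessian bound gives $\|\nabla F(w^\circ)\|\le a\Gamma^2\delta h$. Strong convexity and the optimality of $w_*$ imply

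$$\|w^\circ-w_*\|\le\frac2\lambda\|\nabla F(w^\circ)\|\le8a\Gamma^2h=\frac h{16}.$$

They also imply $F(\widehat w)-F_*\ge\frac\lambda4\|\widehat w-w_*\|^2$, and hence $\mathbb E[\|\widehat w-w_*\|^2\mathbf 1_{\mathcal E}]\le(h/16)^2$.

Let $\widehat s$ be the projection of $\widehat y/h$ on the ball of radius $\Gamma$, where $\widehat w=(\widehat x,\widehat y)$. The two estimates give $\mathbb E[\|\widehat s-s\|^2\mathbf 1_{\mathcal E}]\le1/64$.

Off $\mathcal E$, use $\|\widehat s\|\le\Gamma$, $\mathbb E\|s\|^4\le12$ and the Cauchy–Schwarz inequality. For small $c_0$ this yields $\mathbb E\|\widehat s-s\|^2\le1/16$ overall. Both claims follow, since $\mathbb E\|s\|^2\le2$ and $\mathbb E\|v\|^2=n$. ∎

### C.3 What the transcript reveals

Pad all channels to their full budgets at the end of the run. The transcript $\Pi$ consists of the downlink strings $m_g\in\{0,1\}^{b_{\rm dwn}}$ and all uplink strings. A worker's uplink string is a function of its loss and its downlink string.

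Induction on the steps of the server gives two standard facts.

* **Rectangles.** If a transcript occurs, the losses that produce it are exactly those for which each worker, fed its downlink string, writes its uplink string.
* **Counting.** If the losses outside group $g$ are fixed, the transcript is determined by the uplink strings of that group. It then takes at most $2^{Nb_{\rm up}/G}$ values.

Let $q_g(A,m)$ be the list of strings written by the tensor workers of group $g$ when their matrix is $A$ and their downlink string is $m$. This map does not depend on $u$.

For every string $m$, including those that are not sent, define

$$R_{g,m}=\{Z:q_g(\delta B_g+Z,m)=q_g(A_g,m)\}.$$

Let $Y_{g,m}$ be the mean of the standard Gaussian measure conditioned on $R_{g,m}$. Almost surely, all these sets have positive measure. The family $(Y_{g,m})_m$ is a function of $(B_g,Z_g)$, so by (S5) it is independent of $u$.

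Let $Y_g=Y_{g,m_g}$ be the member selected by the actual run, and set

$$\mathcal I=\sum_g\mathbb E\|Y_g\phi\|^2 .$$

**Lemma 5.** *We have $\mathcal I\ge n/(8\delta^2)$. For every $g$,*

$$\big(\mathbb E\|Y_g\|_F^4\big)^{1/2}\lesssim\frac{Nb_{\rm up}}G,\qquad\big(\mathbb E\|Y_g\|_*^4\big)^{1/2}\lesssim n.\tag{S7}$$

*Proof.* Let $\mathcal G=\sigma(u,B_1,\dots,B_G,\Pi)$. Given $u$ and the $B_g$, the matrices $Z_g$ are independent standard Gaussians. By the rectangle property, conditioning further on $\Pi$ restricts them to the product set $\prod_gR_{g,m_g}$. They therefore remain independent given $\mathcal G$, and $Y_g=\mathbb E[Z_g\mid\mathcal G]$. In particular, for $g\ne g'$,

$$\mathbb E\langle Y_g\phi,Y_{g'}\phi\rangle=\mathbb E\langle Z_g\phi,Z_{g'}\phi\rangle=0.\tag{S8}$$

Given $u$, consider the centered Gaussian vector $v-\delta\sum_gZ_g\phi$. Its covariance with each $A_g\phi=\delta v+Z_g\phi$ is $\delta I-\delta I=0$. It is also uncorrelated with each $A_g(I-\phi\phi^\top)$. By joint Gaussianity, it is independent of $(A_1,\dots,A_G)$ given $u$, and hence of $\widehat s$ given $u$.

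Since $\widehat s$ is $\mathcal G$-measurable, Lemma 4 and (S8) give

$$\frac34\sqrt n\le\mathbb E\langle\widehat s,v\rangle=\delta\,\mathbb E\Big\langle\widehat s,\sum_gZ_g\phi\Big\rangle=\delta\,\mathbb E\Big\langle\widehat s,\sum_gY_g\phi\Big\rangle\le2\delta\sqrt{\mathcal I}.$$

This proves the first claim.

Next, fix all the randomness except $Z_g$, and put $b=Nb_{\rm up}/G$. By the two facts above, the sets $R_{g,m_g}$ that occur partition the space of $Z_g$ into at most $2^b$ cells. The Gaussian measure $\pi_g$ of the cell containing $Z_g$ thus satisfies $\mathbb P(\pi_g<2^{-b}e^{-r})\le e^{-r}$.

Lemma 3 gives $\|Y_g\|_F^2\le2\ln(1/\pi_g)$, and (S1) yields the first bound of (S7). The second follows from $Y_g=\mathbb E[Z_g\mid\mathcal G]$, Jensen's inequality and (S4). ∎

### C.4 What the downlink can select

The server may know $u$, and its choice of $m_g$ may depend on everything it has read. However, it can only select one of $2^{b_{\rm dwn}}$ matrices from a family that is independent of $u$.

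**Lemma 6.** *The following two bounds hold:*

$$\mathcal I\lesssim Nb_{\rm up}\,\omega_{\rm dwn}^{-k},\qquad\qquad\mathcal I\lesssim Gd\,\omega_{\rm dwn}^{-k}+\frac{Nb_{\rm up}}{b_{\rm dwn}}.$$

*Proof.* Write $b=b_{\rm dwn}$, so that $1\le b\le n$. Fix $g$.

*First bound.* Let $U_m=\|Y_{g,m}\phi\|^2/\|Y_{g,m}\|_F^2$, with $0/0=0$. Condition on $(B_g,Z_g)$, which leaves $u$ uniform.

The coordinates of $Y_{g,m}\phi$ are polynomials of degree $k$ in the signs of $u$. Their second moments sum to $\|Y_{g,m}\|_F^2/D$. Apply (S2) with $q=4b$ to each coordinate, and then the triangle inequality. This gives $\|U_m\|_{L^{2b}}\le(4b)^k/D$.

As $D\ge(n/k)^k$,

$$\big\|\max_mU_m\big\|_{L^2}\le\Big(\sum_m\mathbb EU_m^{2b}\Big)^{1/(2b)}\le\sqrt2\,\Big(\frac{4kb}n\Big)^k\lesssim\omega_{\rm dwn}^{-k}.$$

This bound is deterministic, so it also holds without the conditioning.

Now $\|Y_g\phi\|^2\le\|Y_g\|_F^2\max_mU_m$. The Cauchy–Schwarz inequality and (S7) give $\mathbb E\|Y_g\phi\|^2\lesssim(Nb_{\rm up}/G)\,\omega_{\rm dwn}^{-k}$. Sum over $g$.

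*Second bound.* For $Y=Y_{g,m}$, view $x\mapsto Y[x,\cdot,\dots,\cdot]$ as a linear map into tensors with the Euclidean norm. Let $P_m$ be the orthogonal projector on its top $b$ right singular vectors. On the kernel of $P_m$, this map has norm at most $\kappa\|Y\|_F/\sqrt b$.

Replace $u$ by $P_mu$ in one slot at a time. Using symmetry and $\|u\|\le1$,

$$\|Y\phi\|=\|Y[u,\dots,u]\|\le\|Y\|_*\|P_mu\|^k+\frac{k\kappa\|Y\|_F}{\sqrt b}.\tag{S9}$$

The projectors $P_m$ are independent of the sign vector $\sigma=2\sqrt n\,u$. For a fixed projector $P$ of rank $b$ and an auxiliary standard Gaussian vector $\xi$,

$$\mathbb Ee^{\|P\sigma\|^2/4}=\mathbb Ee^{\langle P\xi,\sigma\rangle/\sqrt2}\le\mathbb Ee^{\|P\xi\|^2/4}=2^{b/2}.$$

A union bound over the $2^b$ strings gives $\mathbb P(\max_m\|P_m\sigma\|^2>6b+4r)\le e^{-r}$. By (S1),

$$\big(\mathbb E\max_m\|P_mu\|^{4k}\big)^{1/2}\lesssim(b/n)^k .$$

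Square (S9) at $m=m_g$, and apply the Cauchy–Schwarz inequality and (S7). We obtain

$$\mathbb E\|Y_g\phi\|^2\lesssim n\Big(\frac bn\Big)^k+\frac{Nb_{\rm up}}{Gb}.$$

Sum over $g$. ∎

### C.5 Conclusion of the proof

Write $\Theta=\Theta_1+\Theta_2$, where $\Theta_1=\omega_{\rm dwn}^k\omega_{\rm up}/N$ and $\Theta_2=\omega_{\rm dwn}^k/G$. We first choose a small constant $c_1=c_1(k)$. We then take $c_0\le c_1/2$, small enough for Sections C.1 and C.2.

**Case $\Theta_1\ge\Theta_2$.** A protocol with $G$ groups is also a protocol with $N$ singleton groups, since the server can copy its messages. Apply the construction with singleton groups and $\delta^2=\min\{1,c_1\Theta_1\}$. Condition (S6) holds because $c_1\Theta_1\ge2/N$.

If the error were at most $\varepsilon_\delta$ on all valid losses, Lemma 5 and the first bound of Lemma 6 would give

$$\frac n{8c_1\Theta_1}\le\mathcal I\lesssim\frac d{\Theta_1}.$$

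This is impossible for small $c_1$.

**Case $\Theta_2>\Theta_1$.** Here $N/G>\omega_{\rm up}$, so (2) gives $Nb_{\rm up}/b_{\rm dwn}\le Gd\,\omega_{\rm dwn}^{-k}$. Apply the construction with the actual groups and $\delta^2=\min\{1,c_1\Theta_2\}$. Condition (S6) holds because $c_1\Theta_2\ge2/G$.

The second bound of Lemma 6 gives $\mathcal I\lesssim d/\Theta_2$. This contradicts Lemma 5 in the same way.

In both cases, some losses in $\mathcal E$ force an expected error larger than $\varepsilon_\delta\asymp\min\{\delta,\delta^2/\mu\}\asymp\mathcal R(\Theta)$. The claim about local strong convexity was checked in Section C.1. ∎

## D Non-convex case (Theorem 4)

Let $K=\lfloor\Theta^{-1/(k+2)}/k\rfloor$. If $K=0$, then $\Theta\gtrsim1$ and the server outputs $0$. Otherwise $kK\le N^{1/3}\le\sqrt N$. We can therefore define $m_{\rm up},m_{\rm dwn}\ge1$ from this $K$ as in Section 2.2.

Start from $w_0=0$. In round $t=0,\dots,K-1$, each group receives $k$ fresh compressions of $w_t$ and uses them as its local models. Workers compute and send $\widehat\Delta_t^i$ as before. The server sets

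$$\nabla_t=\frac1N\sum_i\widehat\Delta_t^i,\qquad w_{t+1}=\operatorname{Proj}_{\mathbb B}\Big(w_t-\frac{\nabla_t}{2L}\Big).$$

Given the past, the local models are independent and unbiased, with second moments $\lesssim K\omega_{\rm dwn}$. By multilinearity, $e_t=\nabla_t-\nabla F(w_t)$ is conditionally centered. Independence across groups and across uplink compressions gives

$$\mathbb E\|e_t\|^2\lesssim(K\omega_{\rm dwn})^k\Big(\frac1G+\frac{K\omega_{\rm up}}N\Big)\le K^{k+1}\Theta\le\frac1K .$$

Let $s_t=w_{t+1}-w_t$. The projection satisfies $\langle\nabla_t+2Ls_t,w'-w_{t+1}\rangle\ge0$ for all $w'\in\mathbb B$. Taking $w'=w_t$ and using smoothness,

$$F(w_{t+1})\le F(w_t)-L\|s_t\|^2+\frac{\|e_t\|^2}{2L}.$$

Since $F(w_0)-F_*\le k+1$, summation gives $\frac1K\sum_t\mathbb E\|s_t\|^2\lesssim1/K$.

The projection inequality with an arbitrary $w'$ also gives

$$\operatorname{Gap}(w_{t+1})\le2\|\nabla F(w_{t+1})-\nabla_t-2Ls_t\|\le6L\|s_t\|+2\|e_t\|.$$

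A uniformly chosen iterate among $w_1,\dots,w_K$ therefore has expected gap $\lesssim K^{-1/2}\lesssim\Theta^{1/(2k+4)}$. ∎
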